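\documentclass[12pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[The cost of preserving signs]{The cost of preserving signs in composite sparse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An orthant--wise method for minimizing $f(x)+\beta\norm{Cx}_1$ reads a sign pattern from the minimum norm subgradient and keeps the next iterate consistent with it. For $C=I$ this restriction costs a constant factor in the number of iterations. We ask what it costs for other matrices. We show that minimizing a quadratic model under the sign restriction converges for every $C$, without convexity and without proximal safeguards. For the total variation on graphs with $m$ vertices, the worst--case loss with respect to the proximal gradient method is of order exactly $m^2$. In general the loss is exponential and no second--order information can reduce it: on a denoising problem in $\reals^m$ with a banded matrix of condition number below $1.04$, every orthant--wise method needs $2^{m-2}$ iterations to bring the error below one sixth of its initial value. For methods that also freeze the rows with interior multipliers, the same phenomenon occurs in sparse trend filtering on graphs of bounded degree.
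\end{abstract}
\maketitle

\section{Introduction}

Orthant--wise methods \cite{AG,DLM} minimize $f(x)+\beta\norm{x}_1$ by choosing an orthant with the help of the minimum norm subgradient and taking a smooth step inside it. De los Reyes and Merino \cite{DM} carried this idea over to the penalty $\norm{Cx}_1$, with applications to total variation and graph trend filtering. The orthants are then replaced by the cells cut out by the rows of $C$, and a row has to stop at zero before it may change sign. When $C=I$ the rows can stop independently, so each one waits for a single iteration. For other matrices, a row that stops may block the others. This raises the question we study: \emph{how many iterations does the sign restriction cost, and how does the answer depend on $C$?}

In the separable case, Scagliotti and Colli Franzone \cite{SC} proved a dimension--free linear rate for a method of this type. Other convergence results add a proximal gradient step, as do Gong and Ye \cite{GY} for the $1$--norm and Nghia, Vo and Vu \cite{NVV} for general convex penalties. The latter authors minimize a quadratic model over a set on which the penalty is affine, as we do, but their set is chosen by the proximal step, which may jump over many cells. Methods that pass from a cell to an adjacent one are known to terminate finitely on piecewise quadratic problems \cite{FWG,KB}, and \cite{DM} treats asymptotic rates under a \L ojasiewicz condition. We are not aware of a result that quantifies the dependence on $C$.

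Exponential lower bounds are known for particular pivot rules of the simplex method and of Wolfe's method \cite{KM,DHR}, and for the number of pieces of regularization paths \cite{GJM,MY}. Bounds valid for all pivot rules of an active--set method were obtained recently in \cite{DiM,BDHM}. They concern the maximization of nonconcave functions, with one constraint exchanged at a time. Our exponential bounds hold for the strongly convex function $\frac12\norm{x-y}^2$, allow any number of signs to change in one iteration, and apply already at constant accuracy.

We obtain the following answer.
\begin{enumerate}[(a)]
\item For every $C$, minimizing a quadratic model over the current cell converges, at a rate governed by a constant $\chi(C)$ (Theorem \ref{t:conv}).
\item For total variation and fused penalties on any weighted graph with $m$ vertices, the resulting complexity bound is $O(m^2)$ times that of the proximal gradient method. This factor is attained (Proposition \ref{p:chi} and Theorem \ref{t:tv}).
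\item For a banded, well--conditioned $C$, every orthant--wise method needs exponentially many iterations, whatever Hessian, line search or memory it uses (Theorem \ref{t:exp}).
\item For methods that freeze the rows with interior multipliers, as in \cite{AG}, an exponential bound also holds for the graph trend filtering model of \cite[Sec.~5.3]{DM} (Theorem \ref{t:gtf}). Each of the two penalties in that model, taken alone, admits a polynomial bound.
\end{enumerate}

Section 2 fixes the notation and Section 3 defines the methods. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

\section{Problem formulation}

Let $C\in\reals^{n\times m}$ have rows $c_i$ and let $\beta>0$. We consider
\begin{equation}\label{eq:P}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+h(x),\qquad h(x):=\beta\norm{Cx}_1. \tag{\bf P}
\end{equation}
The Euclidean norm is written $\norm{\cdot}$, and $e_j$ are the coordinate vectors.

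\begin{assumption}\label{a:f}
The function $f$ is differentiable, $\nabla f$ is $L$--Lipschitz continuous, and $\varphi_*:=\inf\varphi$ is finite.
\end{assumption}

\subsection{The minimum norm subgradient}
Let $\A(x)=\{i:\ip{c_i}{x}=0\}$ be the set of \emph{active} rows. A \emph{multiplier} at $x$ is a solution $\xi$ of
\begin{equation}\label{eq:minsub}
\min\big\{\norm{\nabla f(x)+\beta C^\top\xi}:\ \xi\in[-1,1]^n,\ \xi_i=\sign\ip{c_i}{x}\text{ for } i\notin\A(x)\big\}.
\end{equation}
There may be several multipliers, but the vectors
\[
p(x):=\beta C^\top\xi\in\partial h(x),\qquad g(x):=\nabla f(x)+p(x)
\]
are unique, and $x$ is stationary if and only if $g(x)=0$. A feasible $\xi$ solves \eqref{eq:minsub} if and only if $g=\nabla f(x)+\beta C^\top\xi$ satisfies, for all $i\in\A(x)$,
\begin{equation}\label{eq:kkt}
\xi_i<1\ \Rightarrow\ \ip{c_i}{g}\ge0,\qquad\quad \xi_i>-1\ \Rightarrow\ \ip{c_i}{g}\le0 .
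\end{equation}

\section{Orthant--wise algorithms}

\subsection{Choice of the cell}
\begin{definition}\label{d:ow}
Let $\xi$ be a multiplier at $x$. Put $\sigma_i=\sign\xi_i$, with the option of putting $\sigma_i=0$ for any $i$ such that $\ip{c_i}{x}=\ip{c_i}{g(x)}=0$. The set
\[
\Omega=\{z\in\reals^m:\ \sign\ip{c_i}{z}\in\{0,\sigma_i\}\text{ for all } i\}
\]
is called a \emph{cell at $x$}. It is \emph{narrow} if $\sigma_i=0$ whenever $|\xi_i|<1$, a choice that \eqref{eq:kkt} always permits.

A sequence $(x^k)$ is \emph{orthant--wise} if, for all $k$, $\varphi(x^k)\le\varphi(x^0)$ and $x^{k+1}$ belongs to a cell at $x^k$. It is \emph{narrow} if these cells can be taken narrow.
\end{definition}

A cell at $x$ is a closed convex cone that contains $x$ and on which $h$ is linear. On a narrow cell $h=\ip{p(x)}{\cdot}$. The choice $\sigma=\sign\xi$ is the sign test of \cite{DM}, and the orthants of \cite{AG} are narrow cells for $C=I$. The definition places no condition on how a point of the cell is selected.

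\subsection{Second order step}
For the upper bounds we select this point by minimizing a quadratic model.

\begin{algorithm}[H]
\caption{Model minimization over cells}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x^0$.
\FOR{$k=0,1,2,\dots$}
\STATE Solve \eqref{eq:minsub} at $x^k$ and choose a cell $\Omega^k$ at $x^k$.
\STATE Choose a symmetric positive definite matrix $H^k$.
\STATE $x^{k+1}\gets\argmin_{z\in\Omega^k}\ \ip{\nabla f(x^k)}{z}+h(z)+\frac12\ip{z-x^k}{H^k(z-x^k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $h$ is linear on $\Omega^k$, step 5 is a Newton--type step followed by the projection onto $\Omega^k$ in the metric $H^k$. For total variation and $H^k=LI$ it is an isotonic regression. We write $d^k=x^{k+1}-x^k$, $g^k=g(x^k)$ and $p^k=p(x^k)$.

\begin{assumption}\label{a:H}
There are $K\ge L$ and $\kappa>0$ such that, for all $k$,
\[
\norm{H^k}\le K,\qquad \varphi(x^{k+1})\le\varphi(x^k)-\tfrac\kappa2\norm{d^k}^2 .
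\]
\end{assumption}

Optimality in step 5 gives $\ip{\nabla f(x^k)}{d^k}+h(x^{k+1})-h(x^k)\le-\ip{d^k}{H^kd^k}$. Hence the decrease condition holds as soon as $H^k\succeq\frac{L+\kappa}{2}I$. For $H^k=LI$ we may take $K=\kappa=L$. One may also use the enriched Hessian of \cite{DM}, with a bounded Huber parameter $\gamma$, divided by a step length found by backtracking.

\subsection{Comparison with the subspace projection}
In \cite{DM} the trial point is projected once onto the null space of the rows that fail the sign test. The result lies in the cell when the rows are orthogonal. In general the projection can make other rows fail the test, and one reaches the cell by adding these rows and repeating it, at most $m$ times. With this repetition and any descent line search the iterates are orthant--wise, so Theorem \ref{t:exp} applies for every Hessian approximation and every $\gamma$. Our lower bounds do not cover runs in which a single projection leaves the cell.

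\begin{remark}
The following example explains why we use step 5 in place of the direction of \cite{DM}. Let $c_1=e_1-e_2$, $c_2=e_2-e_3$, $\beta=1$ and $f(x)=\frac12\norm{x-0.55c_1-1.1c_2}^2$. At $x=0$ we have $\xi=(\frac12,1)$ and $Cg=(0,-0.15)$. For the enriched direction $d=-(I+\gamma C^\top C)^{-1}g$, the vector $Cd$ is a positive multiple of $(\gamma,1+2\gamma)$, so no projection takes place. But $\varphi'(0;d)=0.45\ip{c_1}{d}-0.1\ip{c_2}{d}$ is positive for $\gamma>\frac25$, and then no step along $d$ decreases $\varphi$.
\end{remark}

\section{Convergence analysis}

A single step of Algorithm \ref{alg} can be arbitrarily short while $g^k$ is large, because $x^k$ may be close to a wall of its cell. We show that this cannot happen in two consecutive steps. The estimate involves a constant in the spirit of Hoffman's error bound \cite{Ho}.

\begin{definition}\label{d:chi}
Let $\chi=\chi(C)$ be the least number such that for all $x,r\in\reals^m$ there is $w\in\reals^m$ with $\norm w\le\chi\norm r$ and
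\[
\ip{c_i}{w}=0\ \text{ for } i\in\A(x),\qquad \ip{c_i}{x}\ip{c_i}{r+w}\ge0\ \text{ for } i\notin\A(x).
\]
\end{definition}

This number is finite. Indeed, the conditions depend on $x$ only through the sign vector of $Cx$, which takes finitely many values, and for a fixed $x$ one can take $w=t\norm r x$ with $t$ large. Scaling the rows by nonzero factors does not change $\chi$.

\begin{lemma}\label{l:two}
Under Assumptions \ref{a:f} and \ref{a:H}, the iterates of Algorithm \ref{alg} satisfy
\[
\norm{g^k}\le(1+\chi)K\big(\norm{d^k}+2\norm{d^{k-1}}\big),\qquad k\ge1 .
\]
\end{lemma}

\begin{proof}
The function $\ell_k(z)=\ip{\nabla f(x^k)+H^kd^k}{z}+h(z)$ is linear on the cone $\Omega^k$, and optimality in step 5 says that $x^{k+1}$ minimizes it there. In particular $\ell_k\ge0$ on $\Omega^k$. Let $w$ be given by Definition \ref{d:chi} for $x=x^k$ and $r=-g^k$.

For small $|t|$, the vectors $C(x^k+tw)$ and $Cx^k$ have the same signs. Hence $x^k+tw\in\Omega^{k-1}$ and $h(x^k+tw)=h(x^k)+t\ip{p^k}{w}$. Since $x^k$ minimizes $\ell_{k-1}$ on $\Omega^{k-1}$, we get $\ip{\nabla f(x^{k-1})+H^{k-1}d^{k-1}+p^k}{w}=0$. Therefore
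\begin{equation}\label{eq:back}
\ip{g^k}{w}=\ip{\nabla f(x^k)-\nabla f(x^{k-1})-H^{k-1}d^{k-1}}{w}\le2K\norm{d^{k-1}}\,\norm w .
\end{equation}

Now let $z=w-g^k$, let $\xi$ and $\sigma$ define $\Omega^k$, and consider a row with $\ip{c_i}{z}\neq0$. We have $\sign\ip{c_i}{z}=\xi_i=\sigma_i$. For $i\notin\A(x^k)$ this follows from the choice of $w$. For $i\in\A(x^k)$ it follows from \eqref{eq:kkt}, because $\ip{c_i}{z}=-\ip{c_i}{g^k}$. Thus $z\in\Omega^k$ and $h(z)=\ip{p^k}{z}$, so that
\[
0\le\ell_k(z)=\ip{g^k+H^kd^k}{z}\le-\norm{g^k}^2+\ip{g^k}{w}+K\norm{d^k}\,\norm z .
\]
We conclude with \eqref{eq:back} and $\norm w,\norm z\le(1+\chi)\norm{g^k}$.
\end{proof}

\begin{theorem}\label{t:conv}
Let Assumptions \ref{a:f} and \ref{a:H} hold, let $(x^k)$ be generated by Algorithm \ref{alg}, and put $\Lambda=(1+\chi)^2K^2/\kappa$.
\begin{enumerate}[(i)]
\item We have $\sum_{k\ge1}\norm{g^k}^2\le18\Lambda\,(\varphi(x^0)-\varphi_*)$. Every accumulation point is stationary.
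\item If $f$ is $\mu$--strongly convex, then for $k\ge1$
\[
\varphi(x^{k+1})-\varphi_*\le\Big(1+\frac{\mu}{5\Lambda}\Big)^{-1}\big(\varphi(x^{k-1})-\varphi_*\big).
\]
\item Let $\varphi_\infty=\lim\varphi(x^k)$. If the \L ojasiewicz inequality $c\,(\varphi(x^k)-\varphi_\infty)^\tau\le\norm{g^k}$ holds for some $c>0$, $\tau\in(0,1)$ and all large $k$, then $(x^k)$ converges to a stationary point.
\end{enumerate}
\end{theorem}

\begin{proof}
By Assumption \ref{a:H}, $\sum_k\norm{d^k}^2\le\frac2\kappa(\varphi(x^0)-\varphi_*)$. Lemma \ref{l:two} and the triangle inequality in $\ell^2$ give the bound in (i). Accumulation points are stationary because $g^k\to0$ and $\partial h$ has a closed graph.

For (ii), strong convexity, Lemma \ref{l:two} and $(a+2b)^2\le5(a^2+b^2)$ yield
\[
2\mu(\varphi(x^{k+1})-\varphi_*)\le2\mu(\varphi(x^k)-\varphi_*)\le\norm{g^k}^2\le10\Lambda\big(\varphi(x^{k-1})-\varphi(x^{k+1})\big).
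\]

Part (iii) follows by the standard argument of \cite{AB,OCBP}. If $\varphi(x^k)=\varphi_\infty$ for some $k$, the sequence is eventually constant. Otherwise let $T_k=(\varphi(x^k)-\varphi_\infty)^{1-\tau}$. By concavity, $T_k-T_{k+1}\ge(1-\tau)c\kappa\norm{d^k}^2/(2\norm{g^k})$ for large $k$. Lemma \ref{l:two} and $\sqrt{ab}\le a+b/4$ then give, for a constant $M$,
\[
\norm{d^k}\le M(T_k-T_{k+1})+\tfrac14\big(\norm{d^k}+2\norm{d^{k-1}}\big).
\]
Summing over $k$ shows that $\sum\norm{d^k}<\infty$.
\end{proof}

\begin{proposition}\label{p:chi}
\hspace{1mm}
\begin{enumerate}[(i)]
\item If $C$ has full row rank, then $\chi(C)\le\norm C\norm{C^+}$, where $C^+$ is the pseudoinverse. In particular $\chi(I)\le1$.
\item If every row of $C$ is a multiple of some $e_i-e_j$ or of some $e_i$, then $\chi(C)\le2m$.
\item If $C$ is the Laplacian of a connected simple graph with $m\ge2$ vertices, then $\chi(C)\le(1+\sqrt m)\,m^3/4$.
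\end{enumerate}
\end{proposition}

\begin{proof}
Fix $x$ and $r$, and let $b$ be obtained from $Cr$ by setting to zero the entries in $\A(x)$. For (i), take $w=-C^+b$.

For (ii), add a coordinate with $x_0=r_0=w_0=0$, so that every row is a weighted difference. Let $P_0,\dots,P_q$ be the level sets of $(x_j)_{j=0}^m$ in increasing order, and put $\rho_l=\max_{j\in P_l}|r_j|$. Let $w$ equal $t_l$ on $P_l$, where $t_{l+1}-t_l=\rho_l+\rho_{l+1}$ and $t_l=0$ for the level containing the index $0$. Then $w$ is constant on each level, and $\max_{P_l}(r+w)\le\min_{P_{l+1}}(r+w)$. So $w$ is admissible, and $\norm w\le\sqrt m\cdot2\sum_l\rho_l\le2\sqrt m\norm r_1\le2m\norm r$.

For (iii), take $w=0$ if $Cx=0$. Otherwise $Cx$ has entries of both signs, since they sum to zero. Put $s=\sum_ib_i$ and choose $l\notin\A(x)$ with $s\ip{c_l}{x}\ge0$. The vector $se_l-b$ has zero sum, so it lies in the range of $C$, and $w=C^+(se_l-b)$ is admissible. Its norm is at most $(1+\sqrt m)\norm{C^+}\norm C\norm r$. Finally, the nonzero eigenvalues of $C$ lie between $2(1-\cos\frac\pi m)\ge4/m^2$ and $m$, see \cite{Fi}.
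\end{proof}

In case (ii), which contains the anisotropic total variation and the fused penalty, Algorithm \ref{alg} with $H^k=LI$ therefore reaches $\norm{g^k}\le\varepsilon$ within
\begin{equation}\label{eq:tvbound}
1+18(2m+1)^2L\,(\varphi(x^0)-\varphi_*)\,\varepsilon^{-2}
\end{equation}
iterations, whatever the edge weights. The proximal gradient method with step $1/L$ has the same decrease per step and satisfies $\norm{g^{k+1}}\le2L\norm{d^k}$. Its bound is thus \eqref{eq:tvbound} with $8$ in place of $18(2m+1)^2$.

\section{Worst--case examples}

\subsection{Anisotropic total variation}
We first show that the factor $m^2$ in \eqref{eq:tvbound} is necessary. The iterates will turn in the Coxeter plane of the symmetric group \cite[Sec.~3.17]{Hu}, which the cells cut into thin sectors.

\begin{theorem}\label{t:tv}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $m\ge4$, let $C$ be the incidence matrix of the complete graph on $m$ vertices, and let $0<\varepsilon\le\varepsilon_0$. Then there exist $\beta>0$, a smooth $f$ with $L=1$, and $x^0$ with $\varphi(x^0)-\varphi_*\le1$, such that Algorithm \ref{alg} with $H^k=I$ gives $\norm{g^k}>\varepsilon$ for all $k\le c\,m^2\varepsilon^{-2}$.
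\end{theorem}

\begin{proof}
Let $M=m-1$, $\alpha=\pi/M$, and write $x=(u,t)\in\reals^M\times\reals$. Define
\[
a_j(t)=\sqrt{2/M}\,\cos(2j\alpha+t),\qquad j=1,\dots,M .
\]
The vector $a(t)$ and all its derivatives have norm one. For $i\ne j$, the difference $a_i(t)-a_j(t)$ is a nonzero multiple of $\sin(t+(i+j)\alpha)$. Fix an integer $N$ and $b,\beta\in(0,1]$, and put
\[
t_k=2\pi+k\alpha,\qquad x^k=(\beta a(t_k),t_k),\qquad v^k=(b\,a'(t_{k+1}),0).
\]
For $t_k<t<t_{k+1}$, the vector $C(\beta a(t),t)$ has a constant sign vector $\sigma^k\in\{\pm1\}^n$. The corresponding cone $\Omega^k$ contains $x^k$ and $x^{k+1}$.

We claim that $v^k$ is normal to $\Omega^k$ at $x^{k+1}$. Pair $i$ with $j$ when $M$ divides $i+j+k+1$. At $t_{k+1}$, paired indices satisfy $a_i=a_j$ and $a_i'=-a_j'$; in particular $a_i'=0$ if $i=j$. So $v^k$ is a nonnegative combination of the vectors $e_i-e_j$ over the pairs with $a_i'>0$. For such a pair $a_i<a_j$ just before $t_{k+1}$. Hence $z_i\le z_j$ on $\Omega^k$, with equality at $x^{k+1}$, and the claim follows.

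Suppose now that $f$ satisfies
\begin{equation}\label{eq:interp}
\nabla f(x^k)=G^k:=-\beta C^\top\sigma^k-(x^{k+1}-x^k+v^k),\qquad 0\le k\le N .
\end{equation}
A row $c_i$ that is active at $x^k$ does not involve the last coordinate, and we have $\sigma^k_i\ip{c_i}{(a(t),0)}=A\sin(t-t_k)$ with $A>0$. Therefore
\[
\sigma_i^k\ip{c_i}{x^{k+1}-x^k+v^k}=A(\beta\sin\alpha+b\cos\alpha)>0 .
\]
By \eqref{eq:kkt}, $\sigma^k$ is the only multiplier at $x^k$, $\Omega^k$ is the only cell, and $x^k-g^k=x^{k+1}+v^k$. Step 5 projects this point onto $\Omega^k$, and by the claim it returns $x^{k+1}$.

It remains to construct $f$. Fix a smooth $\zeta:\reals\to[0,1]$ supported in $[-1,1]$ and equal to $1$ near $0$. Let $\psi$ be smooth, with $-\alpha\le\psi'\le0$, $|\psi''|\le\frac14$, $\psi'=-\alpha$ on $[t_0,t_N]$ and $\psi'=0$ outside $[t_0-5,t_N+5]$. Set
\begin{align*}
f_0(u,t)&=\psi(t)-b\,\zeta(\norm u^2)\ip{a'(t+\alpha)}{u},\\
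f(x)&=f_0(x)+\sum_{k=0}^N\zeta\big(4\alpha^{-2}\norm{x-x^k}^2\big)\ip{G^k-\nabla f_0(x^k)}{x-x^k}.
\end{align*}
The points $x^k$ are at least $\alpha$ apart, so \eqref{eq:interp} holds. Since the derivatives of $a$ have norm one, we can fix an absolute constant $b$ for which $\norm{\nabla^2f_0}\le\frac12$. As $\beta\to0$, we have $x^k\to(0,t_k)$ and
\[
G^k,\ g^k\ \longrightarrow\ -(b\,a'(t_{k+1}),\alpha)=\nabla f_0(0,t_k).
\]
Thus $f-f_0$ and its first two derivatives tend to zero uniformly. For small $\beta$ it follows that $\norm{\nabla^2f}\le1$, that $\norm{g^k}>b$ for $k\le N$, and that $\varphi(x^0)-\varphi_*\le N\alpha^2+12$.

Finally, replace $\varphi$ by $s^2\varphi(\cdot/s)$ with $s=\varepsilon/b$. This preserves $L$ and multiplies $\beta$, $x^k$ and $g^k$ by $s$. The initial error is at most $1$ if $s^2\le\frac1{24}$ and $N=\lfloor(2s^2\alpha^2)^{-1}\rfloor=\lfloor b^2(m-1)^2/(2\pi^2\varepsilon^2)\rfloor$.
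\end{proof}

\subsection{Signal denoising with a banded matrix}
We now confine all orthant--wise sequences to a thin corridor with exponentially many bends. The folding of the corridor is modelled on the Klee--Minty cube \cite{KM}. Counting oscillations to bound a number of linear pieces is an idea used in \cite{Te} and, for neighborhoods of a central path, in \cite{ABGJ}. What is specific to our setting is that the multipliers never allow an iterate to leave the corridor.

Let $m\ge3$ and $\theta_1=\theta_2=0$. For $3\le j\le m$ put
\[
\theta_j=\tfrac15e_{j-1}-\tfrac1{100}e_{j-2},\qquad \delta_j=\tfrac1{90}e_{j-1}+\tfrac1{900}e_{j-2},
\]
so that $\norm{\theta_j}_1+\norm{\delta_j}_1<\frac14$. Define the convex cone $Q$ and the corridor $W$ by
\begin{align*}
Q&=\{x\in\reals^m:\ x_j\ge|\ip{\theta_j}{x}|\ \text{ for all } j\},\\
W&=\{x\in Q:\ x_j\le|\ip{\theta_j}{x}|+\ip{\delta_j}{x}\ \text{ for } j\ge3\}.
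\end{align*}
If two consecutive coordinates of $x\in W$ vanish, then the earlier ones vanish by the lower bounds and the later ones by the upper bounds. In particular,
\begin{equation}\label{eq:width}
\ip{\delta_j}{x}>0\qquad\text{for } x\in W\setminus\{0\},\ j\ge3 .
\end{equation}
Further, let
\[
y^\circ=(1,1,-1,\dots,-1),\qquad \Phi(x)=\tfrac12\norm x^2-\ip{y^\circ}{x},\qquad x^\circ_j=|j-2|\,10^{1-j}.
\]
The point $x^\circ$ satisfies $x_j^\circ=|\ip{\theta_j}{x^\circ}|$ for $j\ge3$. Its first two entries are $1$ and $0$ and the others sum to at most $\frac1{81}$, so
\begin{equation}\label{eq:start}
\Phi(x^\circ)+\tfrac1{100}\norm{x^\circ}_1<0 .
\end{equation}

\begin{lemma}\label{l:corridor}
Let $F:Q\to\reals$ satisfy $\Phi\le F\le\Phi+\frac1{100}\norm\cdot_1$, and let $F_*\le\inf_QF$ be a real number. Suppose that $x^0=x^\circ$ and that, for all $k$, $F(x^k)\le F(x^0)$ and the segment $[x^k,x^{k+1}]$ lies in $W$. Then
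\[
F(x^k)-F_*\ge\tfrac16\big(F(x^0)-F_*\big)\qquad\text{for all } k<2^{m-2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:start}, no $x^k$ is zero. The points of $W$ are nonnegative, so the polygonal path through the $x^k$ stays in $W\setminus\{0\}$. Put $u_j=10^jx_j$ and $q_j=2u_j-u_{j-1}$. On $W$ we have
\[
|q_j|\le u_{j+1}\le|q_j|+\tfrac19(u_j+u_{j-1}),\qquad 2\le j<m .
\]
Call a point of $W\setminus\{0\}$ \emph{$j$--high} if $u_j\ge u_{j-1}$, and \emph{$j$--low} if $3u_j\le u_{j-1}$. Since $(u_{j-1},u_j)\ne0$, we have $q_j>0$ in the first case and $q_j<0$ in the second. In both cases $|q_j|\ge u_j$, so the point is $(j+1)$--high if $j<m$. On the other hand, a point with $q_j=0$ has $u_{j+1}\le u_j/3$ and is $(j+1)$--low. By the intermediate value theorem, a path that alternates $N$ times between $j$--low and $j$--high points therefore alternates at least $2N$ times between $(j+1)$--low and $(j+1)$--high points.

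The point $x^0$ is $2$--low. If $x^k$ is $2$--high, then $q_m$ changes sign at least $2^{m-2}$ times on the path from $x^0$ to $x^k$. Since $q_m$ is affine on each segment, this forces $k\ge2^{m-2}$. For $k<2^{m-2}$ we thus have $x_2^k=sx_1^k$ with $0\le s<\frac1{10}$, and
\[
F(x^k)\ge\tfrac12(1+s^2)(x_1^k)^2-(1+s)x^k_1\ge-\frac{(1+s)^2}{2(1+s^2)}\ge-0.6 .
\]
The point $\bar x=(1,1,5^{-1},5^{-2},\dots)$ lies in $Q$ and satisfies $\norm{\bar x}^2\le\frac{49}{24}$, $\ip{y^\circ}{\bar x}\ge\frac74$ and $\norm{\bar x}_1\le\frac94$. Hence $F_*\le F(0.8\,\bar x)<-0.72$. It follows that $F(x^k)-F_*\ge-\frac16F_*\ge\frac16(F(x^0)-F_*)$.
\end{proof}

The next lemma controls the multipliers uniformly in $m$, whichever rows are active.

\begin{lemma}\label{l:mult}
Let $\norm{\hat y-y^\circ}_\infty\le\frac1{10}$, let $\lambda_j^\pm\ge0$, $\lambda_j=\lambda_j^++\lambda_j^-$, and
\[
v=\hat y+\sum_{j,\pm}\lambda_j^\pm(e_j\pm\theta_j).
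\]
Suppose that $\ip{e_j\pm\theta_j}{v}\le0$ whenever $\lambda_j^\pm>0$. Then $\lambda_j\le2$ for all $j$. Moreover, if $j\ge3$ and $\lambda_j=0$, then $\ip{e_j+\omega}{v}<0$ for every $\omega$ with $\norm\omega_1<\frac14$.
\end{lemma}

\begin{proof}
Put $\bar\lambda=\max_j\lambda_j$, $V=\norm v_\infty$ and $R=1.1+\bar\lambda/4$. Only $\theta_{j+1}$ and $\theta_{j+2}$ involve the $j$-th coordinate, so
\begin{equation}\label{eq:coord}
|v_j-\hat y_j-\lambda_j|\le\bar\lambda/4,\qquad\text{and hence}\qquad|v_j-\lambda_j|\le R .
\end{equation}
Thus $v_j\ge-R$ for all $j$, and $v_j\le R$ if $\lambda_j=0$. If $\lambda_j>0$, the hypothesis gives $v_j\le V/4$. It follows that $V\le R$, and then that $\bar\lambda\le R+V/4\le\frac54R$. This means $\bar\lambda\le2$, and so $V\le1.6$. If $j\ge3$ and $\lambda_j=0$, then \eqref{eq:coord} gives $v_j\le-0.9+0.5=-0.4$, whereas $\ip{\omega}{v}<0.4$.
\end{proof}

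\begin{theorem}\label{t:exp}
Let $m\ge3$, $\beta=1$, $y=(7,7,5,\dots,5)$ and $f(x)=\frac12\norm{x-y}^2$. Let $C$ consist of the rows
\[
3(e_j\pm\theta_j)\quad(1\le j\le m),\qquad\quad\tfrac1{250}(e_j\pm\theta_j-\delta_j)\quad(3\le j\le m).
\]
Then every orthant--wise sequence with $x^0=x^\circ$ satisfies
\[
\varphi(x^k)-\varphi_*\ge\tfrac16\big(\varphi(x^0)-\varphi_*\big)\qquad\text{for all } k<2^{m-2}.
\]
\end{theorem}

\begin{proof}
Call the rows of the first kind \emph{floor} rows and the others \emph{ceiling} rows, and let $C'$ be the matrix of ceiling rows. Its columns have $1$--norm at most $\frac1{100}$. On $Q$ the floor rows are nonnegative and contribute $6\sum_jx_j$ to $h$. Hence
\[
F(x):=\varphi(x)-\varphi(0)=\Phi(x)+\norm{C'x}_1,\qquad x\in Q,
\]
is as in Lemma \ref{l:corridor}, and $x^k\ne0$ for all $k$ by \eqref{eq:start}. As cells are convex, it suffices to prove that \emph{every cell at a point $x\in W\setminus\{0\}$ is contained in $W$}.

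Let $\xi$ be any multiplier at $x$, with entries $\xi_j^\pm$ on the floor rows and $\xi'$ on the ceiling rows. The vector $v=x-g(x)=y-C^\top\xi$ has the form required in Lemma \ref{l:mult}, with
\[
\hat y=y^\circ-C'^\top\xi',\qquad\lambda_j^\pm=3(1-\xi_j^\pm).
\]
For an active row, $\ip{c_i}{v}=-\ip{c_i}{g(x)}$. If $\lambda_j^\pm>0$, the corresponding floor row is active, and \eqref{eq:kkt} gives $\ip{e_j\pm\theta_j}{v}\le0$. So the lemma applies and yields $\xi_j^\pm\ge\frac13$. All floor rows are therefore nonnegative on the cell, which means that the cell lies in $Q$.

Now fix $j\ge3$, and let $c_i$ be a ceiling row of level $j$ for which
\[
250\ip{c_i}{x}=x_j-|\ip{\theta_j}{x}|-\ip{\delta_j}{x}\le0 .
\]
If the inequality is strict, then $\xi_i=-1$. Otherwise both floor rows of level $j$ are positive at $x$ by \eqref{eq:width}, so $\lambda_j=0$. Lemma \ref{l:mult} then gives $\ip{c_i}{v}<0$, and \eqref{eq:kkt} again gives $\xi_i=-1$. Every $z$ in the cell thus satisfies $\ip{c_i}{z}\le0$, which implies $z_j\le|\ip{\theta_j}{z}|+\ip{\delta_j}{z}$.
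\end{proof}

\begin{remark}
Each row of this matrix involves at most three consecutive coordinates, and $\norm{Cx}^2=18\norm x^2+18\sum_j\ip{\theta_j}{x}^2+\norm{C'x}^2$ lies between $18\norm x^2$ and $19.2\norm x^2$. So the condition number is below $1.04$, and full row rank cannot be replaced by full column rank in Proposition \ref{p:chi}(i).

The exponent in Theorem \ref{t:exp} has the right order. With $H^k=I$, Algorithm \ref{alg} minimizes $\varphi$ exactly over each cell, and it decreases $\varphi$ strictly as long as $g^k\neq0$. It thus uses no cell twice before reaching the solution, and needs at most $3^{4m}$ steps.
\end{remark}

\subsection{Graph trend filtering}
Let $\Delta$ be the Laplacian of an unweighted graph. The sparse trend filtering model, see \cite{WSST} and \cite[Sec.~5.3]{DM}, is
\begin{equation}\label{eq:gtf}
\varphi(z)=\tfrac12\norm{z-y}^2+\beta_1\norm{\Delta z}_1+\beta_2\norm z_1 .
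\end{equation}
This is \eqref{eq:P} with $\beta=1$ and with $C$ formed by the rows of $\beta_1\Delta$ and of $\beta_2I$. If the graph is connected and either penalty is removed, Theorem \ref{t:conv} and Proposition \ref{p:chi} show that Algorithm \ref{alg}, with $H^k=I$ and narrow cells, halves the error in polynomially many steps. With both penalties this fails.

\begin{theorem}\label{t:gtf}
For every $m\ge3$ there is a connected graph with fewer than $401m$ vertices and maximum degree $121$ that has the following property. For all $\beta_1,\beta_2>0$ there are $y$ and a nonoptimal $z^0$ such that every narrow orthant--wise sequence for \eqref{eq:gtf} starting at $z^0$ satisfies
\[
\varphi(z^k)-\varphi_*\ge\tfrac16\big(\varphi(z^0)-\varphi_*\big)\qquad\text{for all } k<2^{m-2}.
\]
\end{theorem}

\begin{proof}
\emph{The graph.} For each $j=1,\dots,m$ take a path with $399$ vertices. Call its $200$ vertices in odd positions \emph{copies} of $j$, and give them alternating signs. Call the remaining vertices \emph{links}. For each $j\ge3$ and each sign $\pm$ add a \emph{test} vertex. Join it to the $100$ positive copies of $j$, to $20$ copies of $j-1$ of sign $\pm$, and to one copy of $j-2$ of sign $\mp$.

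For $x\in\reals^m$, let $Ex$ equal $\pm x_j$ on the copies of $j$, according to their signs, and $0$ elsewhere. Then $E^\top E=200I$, and the value of $\Delta Ex$ at the test vertex $(j,\pm)$ is $-100\ip{e_j\pm\theta_j}{x}$.

Let $\bar\xi$ equal the sign of the copy on both rows belonging to a copy, $-1$ on the Laplacian rows of the test vertices, and $0$ on all other rows. Put $\bar p=C^\top\bar\xi\in\partial h(0)$. The equality $h(z)=\ip{\bar p}{z}$ means that $\sign\ip{c_i}{z}\in\{0,\bar\xi_i\}$ for all $i$. The rows with $\bar\xi_i=0$ force $z$ to vanish on links and test vertices and to take opposite values on consecutive copies. Their common null space is thus the range of $E$. For $z=Ex$, the rows of the copies require $x\ge0$, and those of the test vertices require $\ip{e_j\pm\theta_j}{x}\ge0$. Hence
\begin{equation}\label{eq:EQ}
\{z:\ h(z)=\ip{\bar p}{z}\}=EQ .
\end{equation}

\emph{The data.} We claim that there is $s>0$, depending only on $\beta_1$ and $\beta_2$, such that
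\begin{equation}\label{eq:room}
\bar p+2sE\nu\in\partial h(0)\qquad\text{whenever}\quad\nu=-\sum_{j,\pm}\lambda_j^\pm(e_j\pm\theta_j),\quad0\le\lambda_j^\pm\le2 .
\end{equation}
Indeed, $e_j\pm\theta_j$ equals $\bar\xi_iE^\top c_i/(100\beta_1)$ for the Laplacian row of a test vertex if $j\ge3$, and $\bar\xi_iE^\top c_i/\beta_2$ for the identity row of a copy if $j\le2$. So there is $\eta$ supported on these rows, with $\bar\xi_i\eta_i\le0$, such that $E\nu-C^\top\eta\in\ker E^\top$. The rows with $\bar\xi_i=0$ span $\ker E^\top$, so we can complete $\eta$ on them to obtain $E\nu=C^\top\eta$. Each of these rows is supported on one path or one test vertex, all paths carry the same such rows, and the degrees are bounded. We can therefore achieve $\norm\eta_\infty\le M$, with $M$ depending only on $\beta_1,\beta_2$. For $s=1/(2M)$ we get $\norm{\bar\xi+2s\eta}_\infty\le1$, which proves \eqref{eq:room}.

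Take $y=\bar p+sEy^\circ$ and $z^0=sEx^\circ$. By \eqref{eq:EQ},
\[
\varphi(sEx)-\varphi(0)=200s^2\,\Phi(x),\qquad x\in Q .
\]
Since $\Phi(x^\circ)\ge-\frac12>\inf_Q\Phi$, the point $z^0$ is not optimal. Let
\[
\Sigma=\{x\in Q:\ x_j=|\ip{\theta_j}{x}|\text{ for } j\ge3\}\subset W ,
\]
and recall that $x^\circ\in\Sigma$. By Lemma \ref{l:corridor} with $F=\Phi$, it suffices to show that every narrow cell at a point $z=sEx$, $x\in\Sigma$, is contained in $sE\Sigma$.

\emph{The cells.} Let $\nu$ be the projection of $y^\circ$ onto the normal cone of $Q$ at $x$, and put $v=y^\circ-\nu$. Then $\nu=-\sum\lambda_j^\pm(e_j\pm\theta_j)$, where $\lambda_j^\pm\ge0$ and only constraints active at $x$ occur. Moreover, $\ip{e_j\pm\theta_j}{v}\ge0$ for all active constraints, with equality if $\lambda_j^\pm>0$. Every level $j\ge3$ has an active constraint, so Lemma \ref{l:mult} gives
\[
\lambda_j\le2\ \text{ for all } j,\qquad\lambda_j>0\ \text{ for } j\ge3 .
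\]

We check that $p(z)$ equals $p:=\bar p+sE\nu$. By \eqref{eq:room} and convexity $p\in\partial h(0)$, and $\ip{\nu}{x}=0$, so $p\in\partial h(z)$. Let $p'\in\partial h(z)$ be arbitrary. For small $t>0$ we have $x+tv\in Q$, and \eqref{eq:EQ} gives $\ip{p'-\bar p}{E(x+tv)}\le0$. Since $\ip{p'-\bar p}{Ex}=0$ and $\ip{\nu}{v}=\ip{\nu}{x}=0$, we obtain
\[
\ip{z-y+p}{p'-p}=s\ip{E(x-v)}{p'-p}=-s\ip{Ev}{p'-\bar p}\ge0 .
\]
This is the optimality condition for $p=p(z)$.

Finally, let $z'$ lie in a narrow cell at $z$, so that $h(z')=\ip{p}{z'}$. The vector $p$ is the midpoint of $\bar p$ and $\bar p+2sE\nu$, which both belong to $\partial h(0)$. Hence $h(z')=\ip{\bar p}{z'}$ and $\ip{E\nu}{z'}=0$. By \eqref{eq:EQ}, $z'=sEx'$ with $x'\in Q$ and $\ip{\nu}{x'}=0$. Every constraint with $\lambda_j^\pm>0$ is then active at $x'$, and so $x'\in\Sigma$.
\end{proof}

\begin{remark}
We do not know whether Theorem \ref{t:gtf} extends to cells that are not narrow. Nor do we know the correct power of $m$ in \eqref{eq:tvbound} for image grids, since Theorem \ref{t:tv} uses the complete graph.
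\end{remark}

\begin{thebibliography}{99}
\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert and M.~Joswig, Log-barrier interior point methods are not strongly polynomial, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018).
\bibitem{AG} G.~Andrew and J.~Gao, Scalable training of $L^1$-regularized log-linear models, \emph{Proc. ICML}, 2007.
\bibitem{AB} H.~Attouch and J.~Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009).
\bibitem{BDHM} E.~Bach, Y.~Disser, S.~Huiberts and N.~Mosis, An unconditional lower bound for the active-set method in convex quadratic maximization, \emph{Proc. SODA}, 2026; extended version arXiv:2507.16648.
\bibitem{DHR} J.~A.~De Loera, J.~Haddock and L.~Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, \emph{Proc. STOC}, 2018.
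\bibitem{DLM} J.~C.~De los Reyes, E.~Loayza and P.~Merino, Second-order orthant-based methods with enriched Hessian information for sparse $\ell_1$-optimization, \emph{Comput. Optim. Appl.} 67 (2017).
\bibitem{DM} J.~C.~De los Reyes and P.~Merino, An enriched second-order method for nonconvex composite sparse optimization problems, arXiv:2009.01878.
\bibitem{DiM} Y.~Disser and N.~Mosis, An unconditional lower bound for the active-set method on the hypercube, \emph{Proc. IPCO}, 2025.
\bibitem{Fi} M.~Fiedler, Algebraic connectivity of graphs, \emph{Czechoslovak Math. J.} 23 (1973).
\bibitem{FWG} S.~Fiege, A.~Walther and A.~Griewank, An algorithm for nonsmooth optimization by successive piecewise linearization, \emph{Math. Program.} 177 (2019).
\bibitem{GJM} B.~G\"artner, M.~Jaggi and C.~Maria, An exponential lower bound on the complexity of regularization paths, \emph{J. Comput. Geom.} 3 (2012).
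\bibitem{GY} P.~Gong and J.~Ye, A modified orthant-wise limited memory quasi-Newton method with convergence analysis, \emph{Proc. ICML}, 2015.
\bibitem{Ho} A.~J.~Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952).
\bibitem{Hu} J.~E.~Humphreys, \emph{Reflection Groups and Coxeter Groups}, Cambridge University Press, 1990.
\bibitem{KM} V.~Klee and G.~J.~Minty, How good is the simplex algorithm?, in \emph{Inequalities III}, Academic Press, 1972.
\bibitem{KB} K.~S.~Sesh Kumar and F.~Bach, Active-set methods for submodular minimization problems, \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{MY} J.~Mairal and B.~Yu, Complexity analysis of the Lasso regularization path, \emph{Proc. ICML}, 2012.
\bibitem{NVV} T.~T.~A.~Nghia, N.~V.~Vo and K.~V.~H.~Vu, A globally convergent Newton method with effective sets for convex composite optimization, arXiv:2610.31992.
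\bibitem{OCBP} P.~Ochs, Y.~Chen, T.~Brox and T.~Pock, iPiano: inertial proximal algorithm for nonconvex optimization, \emph{SIAM J. Imaging Sci.} 7 (2014).
\bibitem{SC} A.~Scagliotti and P.~Colli Franzone, A subgradient method with constant step-size for $\ell_1$-composite optimization, arXiv:2302.12105.
\bibitem{Te} M.~Telgarsky, Benefits of depth in neural networks, \emph{Proc. COLT}, 2016.
\bibitem{WSST} Y.-X.~Wang, J.~Sharpnack, A.~J.~Smola and R.~J.~Tibshirani, Trend filtering on graphs, \emph{J. Mach. Learn. Res.} 17 (2016).
\end{thebibliography}

\end{document}
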